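# AN ALGORITHM FOR A CLASS OF CONVEX SEPARABLE PROGRAMMING PROBLEMS WITH OPTIMAL ORACLE COMPLEXITY AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

We consider linearly constrained separable convex programs in $n$ nonnegative variables whose cost functions satisfy $t|\psi'''(t)|\le M\psi''(t)$ for a known $M\ge2$. This class contains that of Monteiro and Adler. Starting near the central path, our algorithm reduces the duality gap by a factor $\epsilon$ in $O(n(\log M+\log\log(n/\epsilon)))$ iterations, whatever the remaining data. An iteration evaluates derivatives at no more than four points and solves one convex quadratic program with $O(n^2)$ variables. When $n\ge8$ and $\log(1/\epsilon)\ge Cn^2\log M$, with $C$ an absolute constant, we prove that no deterministic or randomized method using a local oracle can save more than a constant factor in evaluations. With a recently announced strongly polynomial algorithm for quadratic programming, an iteration takes $n^{O(1)}$ exact real arithmetic operations.

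## 1. Introduction

Monteiro and Adler [14] gave a primal-dual path following algorithm for a class of separable convex programs described by two smoothness constants $M$ and $p$. It converges globally at a linear rate, and it reduces the duality gap by a factor $\epsilon$ in $O((M+p+1)\sqrt n\log(1/\epsilon))$ iterations. We show that, for the same problems and from the same starting point,

$$
O\big(n(\log M+\log\log(n/\epsilon))\big) \tag{1.1}
$$

iterations of a different algorithm suffice. The dependence on both the accuracy and the smoothness is exponentially smaller, and no condition number appears. Both algorithms evaluate derivatives of the objective at a bounded number of points per iteration. We also show that (1.1) is the best possible number of evaluations, simultaneously in $n$, $M$ and $\epsilon$, when $n\ge 8$ and $\log(1/\epsilon)\ge Cn^2\log M$.

The result of [14] has been extended in several directions. It was absorbed into the theory of self-concordant barriers by Nesterov and Nemirovskii [16] and den Hertog, Jarre, Roos and Terlaky [5]. The cost of the resulting methods was reduced in [10] and [12]. Hochbaum and Shanthikumar [9] and Chubanov [2] solve general separable convex programs through sequences of linear programs. Dong, Jiang, Lee, Padmanabhan and Ye [6] need only a nearly linear number of evaluations of individual terms per digit of accuracy. These results cover wider classes of functions than ours, but their bounds grow at least linearly in $\log(1/\epsilon)$. The arithmetic lower bound of Hochbaum [8] grows only like $\log\log(1/\epsilon)$. In one variable, doubly logarithmic upper bounds were obtained by Renegar [18] and Ye [19]. For linear and quadratic objectives, operation counts independent of the accuracy are given in [4], [11] and [17]. We know of no published bound of the form (1.1) for the class of [14], and of no lower bound in which $n$ multiplies $\log\log(1/\epsilon)$ for this class.

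The gain has a price. An iteration solves a convex quadratic program, where [14] solves a linear system. Also, (1.1) contains $n$ in place of $\sqrt n$, so it is an improvement when the accuracy is high or $M$ is large. The strongly polynomial algorithm of [17] turns (1.1) into a bound of $n^{O(1)}(\log M+\log\log(1/\epsilon))$ arithmetic operations. Our bounds on iterations and evaluations do not depend on [17].

The algorithm interpolates each marginal cost by a piecewise linear function and refines the interpolation around the solution of the interpolated problem. Monotonicity forces the refinement to occur at the right place for at least one variable, although we cannot tell which. Several ingredients have precedents. Successive piecewise approximation is classical (see [9]). Geometric bisection followed by a quadratically convergent phase is the scheme of [18] and [19]. Charging each round to one of a few unknown objects resembles Clarkson's analysis [3]. The counting argument that keeps the subproblems small resembles that of Misra and Gries [13].

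Section 2 states the problem and the model of computation. The algorithm is described in §3 and analyzed in §4. A starting point is constructed in §5. The lower bound is proved in §6, and §7 contains some remarks.

## 2. The problem and some background

We study the problem

$$
(P)\qquad \min\ \Psi(x)\equiv\sum_{j=1}^n\psi_j(x_j)+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,
$$

where $A$ is $m\times n$ and $Q$ is symmetric positive semidefinite. The separable case is $Q=0$.

**DEFINITION 2.1.** For $M\ge2$, let $Y_M$ be the set of $C^3$ functions $\psi:(0,\infty)\to\mathbf R$ such that

$$
t|\psi'''(t)|\le M\psi''(t)\qquad\text{for all }t>0. \tag{2.1}
$$

These functions are convex, and $Y_M$ is closed under positive linear combinations. It contains the affine functions, $-\ln t$ and $t\ln t$. It also contains whichever of $\pm t^d$ is convex, provided that $|d-2|\le M$. If $\psi\in Y_M$ and $\psi''>0$, integrating $|(\ln\psi'')'|\le M/t$ gives

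$$
\psi''(t)\le\max\{t/s,\,s/t\}^M\,\psi''(s)\qquad(s,t>0). \tag{2.2}
$$

The condition in [14] is $t|\psi'''(t)|\le M\max\{t/s,s/t\}^p\psi''(s)$ for all $s,t>0$. Taking $s=t$, and raising $M$ to 2 if necessary, gives (2.1). Conversely, (2.1) and (2.2) give that condition with $p=M$.

Let

$$
S=\{x:\ Ax=b,\ x>0\},\qquad W=\{(x,y,z):\ x\in S,\ z=\nabla\Psi(x)-A^Ty>0\},
$$

and let $\Psi^*=\inf_S\Psi$. The *duality gap* of $w=(x,y,z)\in W$ is $g(w)=x^Tz$. By convexity,

$$
\Psi(x')\ge\Psi(x)+z^T(x'-x)\qquad(x'\in S), \tag{2.3}
$$

so $\Psi(x)-\Psi^*\le g(w)$. As in [14], $w\in W$ is *$\theta$-centered with respect to $\mu$* if $\|Xz-\mu e\|\le\theta\mu$. Here $X=\operatorname{diag}(x)$, $e$ is the vector of ones, and the norm is Euclidean. Such a point satisfies $|g(w)-n\mu|\le\theta n\mu$.

**ASSUMPTION 2.2.** (a) Every $\psi_j$ belongs to $Y_M$, and $M$ is known. (b) $A$ has rank $m$. (c) A point $w^0=(x^0,y^0,z^0)\in W$ is given.

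For $\mu>0$ put $f_j(t)=\psi_j(t)-\mu\ln t$ and

$$
F(x)=\sum_{j=1}^nf_j(x_j)+\tfrac12x^TQx .
$$

Then $f_j\in Y_M$ and $f_j''>0$. By (2.3), $F$ is bounded below on $S$ by a constant plus $\sum_j(z_j^0x_j-\mu\ln x_j)$. Hence $F$ has compact level sets in $S$ and a unique minimizer $x^*\in S$. With a suitable $y^*$ and with $z_j^*=\mu/x_j^*$, we have $(x^*,y^*,z^*)\in W$. This is the point of the central path with parameter $\mu$.

The data $A,b,Q$ are explicit. An *evaluation* at a point $x>0$, feasible or not, returns $\psi_j'(x_j)$ and $\psi_j''(x_j)$ for all $j$. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers, or an access to a stored item. We use the next result only to count operations. It is Corollary 6 of the recent preprint [17], which we quote through the account in [7, §3.1].

**PROPOSITION 2.3** ([17]). *A convex quadratic function that attains its minimum on an explicitly given polyhedron can be minimized exactly, with a number of operations bounded by a polynomial in the numbers of variables and constraints.*

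## 3. The algorithm

The algorithm receives $w^0$, a target $\mu>0$ and a tolerance $\theta\in(0,1)$. It returns a point that is $\theta$-centered with respect to $\mu$. Define

$$
\Gamma=g(w^0)+n\mu,\qquad \tau=\min\{\mu,\ x_1^0z_1^0,\dots,x_n^0z_n^0\},\qquad R_0=\frac{4\Gamma}{\theta\tau}. \tag{3.1}
$$

Let $\gamma_0=1+1/(4M)$ and $\gamma_{i+1}=\gamma_i^2$. Let $D$ be the first index with $\gamma_D\ge R_0$, and put $R=\gamma_D$. Since $\Gamma\ge2n\tau$ and $\ln\gamma_0\ge1/(5M)$,

$$
R\ge 8n/\theta,\qquad 1\le D\le\lceil\log_2(5M\ln R_0)\rceil. \tag{3.2}
$$

For each $j$ we keep an ordered list of intervals that partition $B_j=[x_j^0/R,\ Rx_j^0]$. These intervals are the *active cells*, and their endpoints are the *nodes*. There are two kinds of cell.

- A *simple* cell $[l,u]$ has a *rank* $i\in\{0,\dots,D\}$. If $i\ge1$ then $u/l=\gamma_i$. If $i=0$ then $u/l\le\gamma_0$.
- A *compound* cell is the union of two adjacent cells of either kind. These two cells are stored with it and can be restored later.

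Every cell carries the values of $f_j'$ at its endpoints.

Let $c_j$ be the slope of the chord of $f_j'$ over $B_j$. Let $\phi_j:\mathbf R\to\mathbf R$ be the continuous function that equals $f_j'$ at the nodes, is affine on every active cell, and has slope $c_j$ outside $B_j$. The *model problem* is

$$
\min\ \sum_{j=1}^n\int_{x_j^0/R}^{x_j}\phi_j(t)\,dt+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b. \tag{3.3}
$$

Its objective is differentiable and strongly convex, so it has a unique solution.

Problem (3.3) is a convex quadratic program. Indeed, let $t_0<\dots<t_r$ be the nodes of variable $j$, and write $x_j=t_0+v_0+\dots+v_{r+1}$ with

$$
v_0\le0,\qquad 0\le v_i\le t_i-t_{i-1}\quad(1\le i\le r),\qquad v_{r+1}\ge0.
$$

Give $v_i$ the quadratic cost $\int_0^{v_i}\phi_j(t_{i-1}+s)\,ds$, where $t_{-1}=t_0$. Since $\phi_j$ increases, the cheapest representation of $x_j$ fills the pieces in order, and its cost is the integral in (3.3).

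For a simple cell $[l,u]$ of rank 0 and a point $t\in(l,u)$, define

$$
\rho(t)=2M(t-l)(u-t)/l. \tag{3.4}
$$

Lemma 4.2 will show that $t\pm\rho(t)\in(l,u)$.

**ALGORITHM 3.1.**

*Step 0.* Compute $\gamma_0,\dots,\gamma_D$. Start list $j$ with the simple cells $[x_j^0/R,x_j^0]$ and $[x_j^0,Rx_j^0]$, both of rank $D$.

*Step 1.* Compute the solution $x$ of (3.3).

*Step 2.* If $x>0$, solve the Newton system

$$
\nabla^2F(x)\Delta x-A^T\hat y=-\nabla F(x),\qquad A\Delta x=0, \tag{3.5}
$$

and put $\hat x=x+\Delta x$. If also $\hat x>0$, put $\hat z=\nabla\Psi(\hat x)-A^T\hat y$. If moreover $\|\hat X\hat z-\mu e\|\le\theta\mu$, return $\hat w=(\hat x,\hat y,\hat z)$ and stop.

*Step 3.* For each $j$ such that $x_j$ is interior to an active cell $[l,u]$, replace that cell as follows.

- (a) If it is compound, discard it and restore its two parts.
- (b) If it is simple of rank $i\ge1$, cut it at $l\gamma_{i-1}$ into two simple cells of rank $i-1$.
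- (c) If it is simple of rank 0, cut it at $x_j\pm\rho(x_j)$ into three simple cells of rank 0.

*Step 4.* In each list with at least $8n$ cells, join the first and second cells into a compound cell, then the third and fourth, and so on, leaving at most one cell unpaired. Go to Step 1.

*end of algorithm.*

Since $\theta<1$, a returned point has $\hat z>0$ and so lies in $W$. At Step 1 every list has fewer than $8n$ cells, so the quadratic program has $O(n^2)$ variables and constraints. Step 0 uses three evaluations. Each iteration uses at most two in Step 2 and two in Step 3.

## 4. Convergence results

The following quantities are used only in the analysis:

$$
\kappa=R^{2M},\qquad \sigma_j=(\mu/c_j)^{1/2},\qquad H=\operatorname{diag}(c)+Q,\qquad \|v\|_*=(v^THv/\mu)^{1/2}.
$$

By (3.2), $\kappa\ge R^4\ge4n$ and $\kappa\ge M$. The number $c_j$ is the mean of $f_j''$ over $B_j$. Hence (2.2) gives

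$$
c_j/\kappa\le f_j''(t)\le\kappa c_j\qquad(t\in B_j), \tag{4.1}
$$

and all slopes of $\phi_j$ obey the same bounds. The mean of $\mu/t^2$ over $B_j$ is $\mu/(x_j^0)^2$, so $\sigma_j\le x_j^0$. Thus, for every vector $v$,

$$
|v_j|\le\sigma_j\|v\|_*\le x_j^0\|v\|_*. \tag{4.2}
$$

We first locate $x^*$.

**LEMMA 4.1.** *For every $j$,*

$$
4x_j^0/R\le x_j^*\le Rx_j^0/4\qquad\text{and}\qquad |x_j^*-x_j^0|\le\kappa\sigma_j/2.
$$

*In particular, every $x$ with $\|x-x^*\|_*\le1/R$ lies in the box $B=\prod_jB_j$.*

**PROOF.** Put $E_j=(x_j^*-x_j^0)(\psi_j'(x_j^*)-\psi_j'(x_j^0))\ge0$. Since $A(x^*-x^0)=0$ and $Q$ is positive semidefinite, $(x^*-x^0)^T(z^*-z^0)\ge\sum_jE_j$. Expanding the left side gives

$$
\sum_j\Big(x_j^*z_j^0+\mu\frac{x_j^0}{x_j^*}+E_j\Big)\le\Gamma\le\frac{\tau R}{4}.
$$

All terms are nonnegative, $z_j^0\ge\tau/x_j^0$ and $\mu\ge\tau$. This proves the first assertion. Using (4.1), we then get

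$$
\frac{c_j}{\kappa}(x_j^*-x_j^0)^2\le(x_j^*-x_j^0)\big(f_j'(x_j^*)-f_j'(x_j^0)\big)
\le E_j+\mu\frac{x_j^0}{x_j^*}+\mu\frac{x_j^*}{x_j^0}\le\frac{\mu R}{2}.
$$

Since $2R\le\kappa$, the second assertion follows. The last one follows from the first and (4.2). ∎

Define the *relative width* of a cell $[l,u]$ as $\omega=M(u-l)/l$. It does not increase on passing to a subinterval, and it is at most $1/4$ for a cell of rank 0.

**LEMMA 4.2.** *Let $[l,u]$ be an active simple cell of rank 0 for variable $j$. Let $t\in(l,u)$, $\rho=\rho(t)$ and $\lambda=\min_{[l,u]}f_j''$. Then*

(a) $\rho\le\frac12\min\{t-l,\,u-t\}$;

(b) *$[t-\rho,t+\rho]$ has length at most $\omega(u-l)$ and relative width at most $\omega^2$;*

(c) $|\phi_j(t)-f_j'(t)|\le\lambda\rho/2$.

**PROOF.** By (3.4), $\rho\le2\omega\min\{t-l,u-t\}$, which gives (a). The inequality $(t-l)(u-t)\le(u-l)^2/4$ gives $2\rho\le\omega(u-l)$. Together with $t-\rho\ge l$, this gives (b).

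By (2.2), $f_j''\le\gamma_0^M\lambda\le2\lambda$ on the cell, so $|f_j'''|\le2M\lambda/l$ there. The error of linear interpolation of $f_j'$ at $t$ is therefore at most $\frac12(t-l)(u-t)\cdot2M\lambda/l=\lambda\rho/2$. ∎

We say that an iteration *hits* variable $j$ if, at Step 1, $x_j$ and $x_j^*$ are interior to the same active cell $[l,u]$ and one of the following holds.

- *Type (a).* The cell is compound.
- *Type (b).* The cell is simple of positive rank.
- *Type (c).* The cell is simple of rank 0, $|x_j-x_j^*|<\rho(x_j)$, and $u-l>\kappa^{-5}\sigma_j$.

The algorithm never needs to recognize a hit. The next two lemmas show that it cannot continue without hits, and that hits are few.

**LEMMA 4.3.** *An iteration that hits no variable stops at Step 2.*

**PROOF.** Put $d=x-x^*$ and $T_j=(\phi_j(x_j)-f_j'(x_j^*))d_j$. The gradient of the model objective at $x$ and the vector $\nabla F(x^*)$ both lie in the range of $A^T$. Since $Ad=0$,

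$$
\sum_jT_j+d^TQd=0. \tag{4.3}
$$

Because variable $j$ is not hit, one of three cases occurs.

*Case 1: $x_j$ and $x_j^*$ are not interior to the same active cell.* As $x_j^*\in B_j$, some node $t$ lies between them, possibly equal to one of them. Then

$$
\phi_j(x_j)-f_j'(x_j^*)=[\phi_j(x_j)-\phi_j(t)]+[f_j'(t)-f_j'(x_j^*)].
$$

Both functions have slopes at least $c_j/\kappa$ on the intervals concerned. Hence $T_j\ge c_jd_j^2/\kappa$.

*Case 2: they are interior to an active cell of rank 0, and $|d_j|\ge\rho(x_j)$.* By Lemma 4.2(c),

$$
T_j\ge\lambda d_j^2-\tfrac12\lambda\rho(x_j)|d_j|\ge\tfrac12\lambda d_j^2\ge c_jd_j^2/(2\kappa).
$$

*Case 3: they are interior to an active cell with $u-l\le\kappa^{-5}\sigma_j$.* Both $\phi_j(x_j)$ and $f_j'(x_j^*)$ lie in $[f_j'(l),f_j'(u)]$. Hence $|T_j|\le\kappa c_j(u-l)^2\le\kappa^{-9}\mu$. Also $c_jd_j^2\le\kappa^{-10}\mu$.

In every case $T_j\ge c_jd_j^2/(2\kappa)-2\kappa^{-9}\mu$. Substituting in (4.3), we obtain

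$$
\|d\|_*^2\le4n\kappa^{-8}\le\kappa^{-7}. \tag{4.4}
$$

By Lemma 4.1, $x\in B$, so the Newton step is computed.

On $B$ we have $H/\kappa\preceq\nabla^2F\preceq\kappa H$. From (3.5), $\Delta x^T\nabla F(x^*)=0$ and the Cauchy–Schwarz inequality,

$$
\frac{\mu}{\kappa}\|\Delta x\|_*^2\le\Delta x^T\nabla^2F(x)\Delta x
=-\Delta x^T\big(\nabla F(x)-\nabla F(x^*)\big)\le\kappa\mu\|\Delta x\|_*\|d\|_* .
$$

Thus $\|\Delta x\|_*^2\le\kappa^{-3}$ by (4.4). It follows that $\|\hat x-x^*\|_*\le2\kappa^{-3/2}\le1/R$, and so $\hat x\in B$.

By (3.5) and the definition of $\hat z$,

$$
\hat x_j\hat z_j-\mu=\hat x_j\big[f_j'(\hat x_j)-f_j'(x_j)-f_j''(x_j)\Delta x_j\big]
=\tfrac12\hat x_jf_j'''(t_j)(\Delta x_j)^2
$$

for some $t_j\in B_j$. Since $\hat x_j/t_j\le R^2$, relations (2.1) and (4.1) give

$$
\|\hat X\hat z-\mu e\|\le R^2M\kappa\sum_jc_j(\Delta x_j)^2\le R^2M\kappa^{-2}\mu\le\mu/R^2\le\theta\mu .
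$$

Hence the stopping test is satisfied. ∎

**LEMMA 4.4.** *Suppose that $k$ iterations are completed without stopping. In these iterations each variable has at most $k/(2n)$ hits of type (a), at most $D$ of type (b), and at most $D+3$ of type (c).*

**PROOF.** Fix $j$.

*Type (a).* List $j$ starts with two cells and never has fewer. Step 3 adds at most two cells, and each round of pairing in Step 4 removes at least $4n$. So there are at most $k/(2n)$ rounds of pairing.

Count the compound cells, active or stored, that have $x_j^*$ in their interior. This count starts at zero. A round of pairing raises it by at most one, nothing else raises it, and a hit of type (a) lowers it by one. This proves the first bound.

*Type (b).* The simple cells, active or stored, partition $B_j$. This partition is only ever refined, and $x_j^0$ is always one of its endpoints. If $x_j^*$ becomes an endpoint, there are no further hits of types (b) or (c). Until then, let $I$ be the simple cell containing $x_j^*$. Its rank, length and relative width never increase. A hit of type (b) lowers its rank, so there are at most $D$ such hits.

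*Type (c).* Such a hit replaces $I=[l,u]$ by $[x_j-\rho,x_j+\rho]$, where $\rho=\rho(x_j)$. By Lemma 4.2(a), $x_j^*$ is at distance at least $\rho$ from both $l$ and $u$. Since $x_j^0\notin(l,u)$, Lemma 4.1 gives

$$
2\rho\le2|x_j^*-x_j^0|\le\kappa\sigma_j.
$$

So $I$ has length at most $\kappa\sigma_j$ after the first hit of this type.

By Lemma 4.2(b), after $h\ge1$ hits of type (c) the relative width of $I$ is at most $4^{-2^h}$. After $h+1$ of them its length is therefore at most $4^{-2^h}\kappa\sigma_j$. Hit number $h+2$ requires this to exceed $\kappa^{-5}\sigma_j$, that is, $2^h<3\log_2\kappa$. But

$$
\log_2\kappa=2M\,2^D\log_2\gamma_0\le\frac{2^D}{2\ln2}<2^D.
$$

Hence $h\le D+1$, and there are at most $D+3$ hits of type (c). ∎

The main result follows by combining the two lemmas.

**THEOREM 4.5.** *Let Assumption 2.2 hold, let $\mu>0$ and $0<\theta<1$, and define $R_0$ by (3.1). Algorithm 3.1 returns a point of $W$ that is $\theta$-centered with respect to $\mu$ after at most*

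$$
4n\lceil\log_2(5M\ln R_0)\rceil+6n+1
$$

*iterations. It uses three initial evaluations and at most four per iteration.*

**PROOF.** Suppose that $k$ iterations are completed without stopping. By Lemma 4.3, each of them hits some variable. By Lemma 4.4, $k\le k/2+n(2D+3)$, so $k\le4nD+6n$. The bound follows from (3.2). The evaluations were counted in §3. ∎

The theorem does not require $w^0$ to be centered. The next corollary covers the starting points used in [14].

**COROLLARY 4.6.** *Let Assumption 2.2 hold, let $w^0$ be $\frac12$-centered with respect to some $\mu_0$, and let $0<\epsilon\le\frac14$. A point $\hat w\in W$ with $g(\hat w)\le\epsilon g(w^0)$ is obtained in at most*

$$
4n\big\lceil\log_2\big(5M\ln(48n/\epsilon)\big)\big\rceil+6n+1
$$

*iterations.*

**PROOF.** Take $\theta=\frac12$ and $\mu=\epsilon\mu_0/3$. Then $\tau=\mu$ and $\Gamma\le2n\mu_0$, so $R_0\le48n/\epsilon$. Moreover $g(\hat w)\le\frac32n\mu=\frac12\epsilon n\mu_0\le\epsilon g(w^0)$. ∎

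**PROPOSITION 4.7.** *If the model problems are solved by Proposition 2.3, the computation in Corollary 4.6 takes $n^{O(1)}(\log M+\log\log(1/\epsilon))$ operations besides the evaluations.*

**PROOF.** Step 0 takes $O(n+D)$ operations. An iteration forms and solves a quadratic program with $O(n^2)$ variables and constraints. It also solves at most one linear system of order at most $2n$, and it updates $n$ lists of length $O(n)$. All of this takes $n^{O(1)}$ operations, however many cells are stored. ∎

## 5. Finding a starting point

Suppose that $S$ is nonempty and bounded, as is assumed in [14]. Assumption 2.2(c) can then be met by solving $n+2$ linear programs, without artificial variables or large constants.

Let $\bar S=\{x:Ax=b,\ x\ge0\}$. For each $j$ choose a maximizer of $x_j$ over $\bar S$, and let $x^0$ be the average of these $n$ points. Then $x^0\in S$, and $x\le nx^0$ for every $x\in\bar S$. Put

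$$
G=\max_{x\in\bar S}\ \nabla\Psi(x^0)^T(x^0-x).
$$

If $G=0$, then $x^0$ is optimal. Otherwise the following result applies.

**PROPOSITION 5.1.** *Let Assumption 2.2(a),(b) hold, let $S$ be nonempty and bounded, and let $G>0$ and $0<\epsilon\le\frac14$. After two further linear programs, $O(n(\log M+\log\log(n/\epsilon)))$ iterations of Algorithm 3.1 give a point $\hat w\in W$ with $g(\hat w)\le\epsilon G$.*

**PROOF.** The dual of the program defining $G$ gives $y'$ such that

$$
z'=\nabla\Psi(x^0)-A^Ty'\ge0,\qquad (x^0)^Tz'=G.
$$

The maximum of $\sum_jx_j/x_j^0$ over $\bar S$ is at most $n^2$. The dual of that program gives $s=A^Ty''$ with $x_j^0s_j\ge1$ for all $j$ and $(x^0)^Ts\le n^2$. Put

$$
y^0=y'-(G/n^2)y'',\qquad z^0=z'+(G/n^2)s.
$$

Then $w^0\in W$, $g(w^0)\le2G$, and $x_j^0z_j^0\ge G/n^2$ for all $j$.

Take $\theta=\frac12$ and $\mu=\epsilon G/(2n)$. Then $\Gamma\le3G$ and $\tau\ge\epsilon G/(2n^2)$, so $R_0\le48n^2/\epsilon$. Theorem 4.5 gives the iteration bound, and $g(\hat w)\le\frac32n\mu\le\epsilon G$. ∎

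## 6. A matching lower bound

We now allow a stronger oracle. A *local evaluation* at $x$ returns the germ of every $\psi_j$ at $x_j$, and hence its value and all its derivatives. A method is given $A,b,M,\epsilon$ and $w^0$. It may use randomization and unlimited computation.

Hiding a minimizer in nested intervals is a classical device (see [15]), and an additive $\log\log(1/\epsilon)$ lower bound for second-order methods appears in [1]. The difficulty here is that one evaluation inspects all the functions at once. We therefore chain $\Omega(n)$ searches, so that the outcome of each determines where the next takes place. Each search is performed on two nearly identical functions. The leading digits of their minimizers cancel in the difference, which lets a fixed linear constraint read off the last digits.

Throughout this section,

$$
n\ge8,\qquad M\ge2,\qquad \log_2(1/\epsilon)\ge Cn^2\log_2M, \tag{6.1}
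$$

where $C$ is a sufficiently large absolute constant. Put

$$
N=\lfloor n/8\rfloor,\qquad L=\lfloor\log_2(1/(12n\epsilon))\rfloor .
$$

Then $L\ge\frac12\log_2(1/\epsilon)\ge n^2\log_2M$.

Fix a $C^\infty$ function $\beta$ with compact support in $(-1,1)$ such that $\beta(t)=t$ for $|t|\le\frac12$. Let $C_1=216\max\{1,\|\beta''\|_\infty,\|\beta'''\|_\infty\}$, and define

$$
r_0=\frac1{5L^2},\qquad r_{h+1}=\frac{r_h\min\{1,Mr_h\}}{C_1}.
$$

Let $K+2$ be the first index $h$ with $r_h<2^{-L/(4N)}$.

**LEMMA 6.1.** *We have $K\ge16$, $K=\Omega(\log M+\log L)$ and $NK\le L$.*

**PROOF.** Note that $L/(4N)\ge\max\{\sqrt L,\log_2M\}$. Since $r_{h+1}/C_1\ge(r_h/C_1)^2$, we have $r_h\ge(r_0/C_1)^{2^h}$. Hence

$$
2^{K+2}\log_2(5C_1L^2)>\sqrt L.
$$

For large $C$ this gives $K\ge\frac13\log_2L\ge16$.

The first index $h$ with $r_h<1/M$ is at most $K+2$, and it satisfies $r_h=r_0C_1^{-h}$. Therefore

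$$
\log_2M\le(K+2)\log_2C_1+\log_2(5L^2)=O(K).
$$

Finally, $2^{-L/(4N)}\le r_{K+1}\le2^{-K}$ gives $NK\le L$. ∎

Put $\delta=r_{K+1}$, so that $\delta^{4N}\ge2^{-L}\ge12n\epsilon$. We construct a random problem with $N$ blocks.

*The functions.* Let $\bar v_1=1$ and $\bar v_{N+1}=0$. Draw $\bar v_2,\dots,\bar v_N$ independently and uniformly from $\{1+j/L^2:\ j=0,\dots,L^2-1\}$. For block $i$, put $a_{i,0}=\bar v_i/2$ and

$$
a_{i,h+1}=a_{i,h}+\pi_{i,h}\qquad(0\le h<K),
$$

where the shifts $\pi_{i,h}$ are independent and uniform on $\{0,3r_{h+1},6r_{h+1},9r_{h+1}\}$. Also put $\pi_{i,K}=\bar v_{i+1}\delta$. For $0\le h\le K$ let

$$
J_{i,h}=[a_{i,h}-r_h,\ a_{i,h}+r_h],\qquad
\beta_{i,h}(t)=2\pi_{i,h}r_h\,\beta\Big(\frac{t-a_{i,h}}{r_h}\Big).
$$

The $L^2$ possible positions of $J_{i,0}$ are disjoint and lie in $(0,2)$. Given $J_{i,h}$, the four possible positions of $J_{i,h+1}$ are disjoint and lie in its middle half. The function $\beta_{i,h}$ is supported in $J_{i,h}$ and equals $2\pi_{i,h}(t-a_{i,h})$ on that middle half. Define

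$$
\tilde\chi_i(t)=\tfrac12t^2-\sum_{h<K}\beta_{i,h}(t),\qquad \chi_i=\tilde\chi_i-\beta_{i,K}.
$$

*The objective.* For $\xi,\zeta\in\mathbf R^N$, put $v_1=1$ and $v_i=(\xi_{i-1}-\zeta_{i-1})/\delta$ for $i\ge2$. Let

$$
\Phi(\xi,\zeta)=\sum_{i=1}^N\delta^{4(i-1)}\Big[\chi_i(\xi_i)+\tilde\chi_i(\zeta_i)+\tfrac12(\xi_i-v_i)^2+\tfrac12(\zeta_i-v_i)^2\Big]. \tag{6.2}
$$

*The standard form.* For $i\ge2$ introduce variables $s_i=\xi_i-v_i$ and $s_i'=\zeta_i-v_i$. For $i=1$ introduce $s_1=\xi_1$ and $s_1'=\zeta_1$, with costs $\frac12(s_1-1)^2$ and $\frac12(s_1'-1)^2$. Then (6.2) is a separable function of $4N$ variables subject to homogeneous linear equations.

Represent each of these variables $t$ by the nonnegative variable $4+t$. Add a nonnegative slack of zero cost, and an equation stating that the two sum to 8. Give the remaining $n-8N$ variables zero cost, and fix each of them at 4 by an equation. This is a problem $(P)$ with $Q=0$, with $A$ of full row rank and with $S$ bounded. Neither $A$ nor $b$ depends on the random choices.

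Take $x^0=4e$. Let $y^0$ be $-3$ on the equations of the preceding paragraph and 0 on the others. Then $z^0=\nabla\Psi(x^0)+3e$. Two of the products $x_j^0z_j^0$ equal 8, and the others equal 12. Thus $w^0$ does not depend on the random choices, it is $\frac12$-centered with respect to 12, and $g(w^0)\le12n$.

**LEMMA 6.2.** *All cost functions of this problem belong to $Y_M$. Every feasible point with $\xi_N\notin J_{N,K}$ satisfies $\Psi(x)-\Psi^*>\epsilon g(w^0)$.*

**PROOF.** Since $0\le\pi_{i,h}\le9r_{h+1}$, we have $|\beta_{i,h}''|\le1/12$ and $|\beta_{i,h}'''|\le M/12$. These derivatives vanish outside $J_{i,h}$ and on its middle half. So, for given $i$ and $t$, they are nonzero for at most one $h$. Hence $\chi_i''\ge\frac12$ and $|\chi_i'''|\le M/12$, and $\chi_i'''$ vanishes outside $(0,2)$. It follows that $(4+t)|\chi_i'''(t)|\le M\chi_i''(t)$ for $t>-4$. The same holds for $\tilde\chi_i$. The other costs are convex quadratics or zero, so the first assertion is proved.

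Put $\bar\zeta_i=a_{i,K}$ and $\bar\xi_i=a_{i,K}+\bar v_{i+1}\delta$. On the middle half of $J_{i,K}$ all the functions $\beta_{i,h}$ are affine, and therefore

$$
\chi_i'(t)+t-\bar v_i=2(t-\bar\xi_i),\qquad \tilde\chi_i'(t)+t-\bar v_i=2(t-\bar\zeta_i). \tag{6.3}
$$

Let $\lambda_1=\lambda_{N+1}=0$, and let $\lambda_i=(\bar\xi_i+\bar\zeta_i-2\bar v_i)/(1+\delta^2)$ for $2\le i\le N$. Then $|\lambda_i|\le4$. Define

$$
\xi_i^*=\bar\xi_i+\tfrac12(\delta^2\lambda_i+\delta^3\lambda_{i+1}),\qquad
\zeta_i^*=\bar\zeta_i+\tfrac12(\delta^2\lambda_i-\delta^3\lambda_{i+1}).
$$

These numbers are within $4\delta^2\le\delta$ of $\bar\xi_i$ and $\bar\zeta_i$, so (6.3) applies to them. Substitution gives $v_i=\bar v_i+\delta^2\lambda_i$ for all $i$, and $\xi_i^*+\zeta_i^*-2v_i=\lambda_i$ for $i\ge2$. Consequently, at this point,

$$
\begin{aligned}
\delta^{-4(i-1)}\,\partial\Phi/\partial\xi_i&=2(\xi_i^*-\bar\xi_i)-\delta^2\lambda_i-\delta^3\lambda_{i+1}=0,\\
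\delta^{-4(i-1)}\,\partial\Phi/\partial\zeta_i&=2(\zeta_i^*-\bar\zeta_i)-\delta^2\lambda_i+\delta^3\lambda_{i+1}=0.
\end{aligned}
$$

Thus $(\xi^*,\zeta^*)$ minimizes the convex function $\Phi$. All $4N$ variables lie in $(-4,4)$ there, so this point also solves $(P)$.

If $\xi_N\notin J_{N,K}$, then $|\xi_N-\xi_N^*|\ge r_K-\delta\ge2\delta$. Since $\chi_N''\ge\frac12$ and all other terms of $\Phi$ are convex,

$$
\Psi(x)-\Psi^*\ge\tfrac14\delta^{4(N-1)}(2\delta)^2>\delta^{4N}\ge12n\epsilon\ge\epsilon g(w^0).\qquad∎
$$

**THEOREM 6.3.** *There are absolute constants $c,C>0$ with the following property. Let (6.1) hold. Consider the problems $(P)$ that satisfy Assumption 2.2, with $Q=0$, $S$ bounded and $w^0$ $\frac12$-centered. Suppose that a method makes at most $T$ local evaluations and, on each such problem, returns with probability greater than $\frac12$ a feasible $x$ with $\Psi(x)-\Psi^*\le\epsilon g(w^0)$. Then*

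$$
T\ge c\,n\big(\log M+\log\log(1/\epsilon)\big).
$$

**PROOF.** Suppose that $T+1\le NK/8$, and run the method on the random problem. Regard its output as one more submitted point. Say that a point *meets* $J_{i,h}$ if its coordinate $\xi_i$ or $\zeta_i$ lies in that interval.

We simulate the run, making the random choices only as they are needed. Order the $NK$ intervals $J_{i,h}$ with $h\ge1$ lexicographically. To *uncover* $J_{i,h}$ is to draw $\pi_{i,h-1}$, after first drawing $\bar v_i$ if $h=1$ and $i\ge2$.

When a point is submitted, we uncover new intervals in order until we have uncovered one that the point does not meet. We then answer using only those functions $\beta_{i,h}$ whose shifts are determined by the draws made so far. At the end of the run we make all remaining draws. There are two bad events.

The first is that the supply of intervals runs out, in which case we halt the simulation. A point meets at most two of the four possible positions of a new interval. So each new interval is met with conditional probability at most $\frac12$, and the expected number uncovered per point is at most 2. By Markov's inequality, this event has probability at most $2(T+1)/(NK)\le\frac14$.

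The second is that some point meets an interval $J_{i,0}$, $i\ge2$, for which $\bar v_i$ had not been drawn when the point was submitted. Conditionally on the history at that time, such a $\bar v_i$ is uniform. So this event has probability at most $2N(T+1)/L^2$. This is at most $\frac14$, because $N\le NK\le L$.

Suppose that neither event occurs, and consider any submitted point. Let $J_{i,h}$ be the last interval uncovered for it. The functions of the earlier blocks are completely determined. The omitted terms of block $i$ are supported in $J_{i,h}$, and those of a later block $i'$ are supported in $J_{i',0}$. The point meets none of these closed intervals, so the answer given is the true local evaluation. The simulated run is therefore the true run.

One of these intervals contains $J_{N,K}$ and belongs to block $N$. Applying this to the output shows that it has $\xi_N\notin J_{N,K}$. By Lemma 6.2, the method fails with probability at least $\frac12$ on the random problem, and hence on some fixed problem. This is a contradiction.

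Thus $T>NK/8-1\ge NK/16$. Lemma 6.1 completes the proof. ∎

Under (6.1), $\log\log(n/\epsilon)=O(\log\log(1/\epsilon))$. Corollary 4.6 and Theorem 6.3 therefore show that, in this range, the number of evaluations needed is

$$
\Theta\big(n(\log M+\log\log(1/\epsilon))\big).
$$

The hard cost functions are smooth on the whole real line and satisfy the condition of [14] with $p=M$. So the conclusion also holds for that class.

## 7. Remarks

Corollary 4.6 can be read as a global doubly exponential rate. A prescribed budget of $k$ iterations reduces the duality gap by the factor

$$
48n\exp\big(-2^{k/(4n)}/(40M)\big),
$$

whenever this number is at most $\frac14$. No nondegeneracy or strict complementarity is assumed, and there is no initial phase whose length depends on $A$, $b$ or $Q$.

Theorem 6.3 shows that the factor $\sqrt n$ of path following cannot be kept together with the double logarithm. No bound of the form $o(n)\log\log(1/\epsilon)+h(n,M)$ on the number of evaluations is possible, whatever the function $h$. The theorem also shows that some restriction on smoothness is needed. For fixed $n\ge8$, taking $M$ as large as (6.1) permits gives a lower bound of order $\log(1/\epsilon)$.

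Proposition 4.7 counts exact real operations and makes no claim about bit complexity. Its polynomial is inherited from [17], and we do not propose the algorithm as a practical replacement for Newton steps. The optimal number of evaluations outside the range (6.1) is not determined here.
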